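# What Does Minimum-Divergence Aggregation Optimize? Sharp Cache Thresholds for Cross-Round Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-round aggregation, a federated server caches $K$ local models from each of $N$ clients, selects one per client so that their divergence is minimal, and averages them. We ask which objective this criterion optimizes. We answer for independent Gibbs-distributed local models with arbitrary Lipschitz losses in fixed dimension. The answer is governed by $\delta=K^{-1/(N-1)}$. The aggregate minimizes an explicit objective, equal to the global loss plus a penalty of order $\delta$ times the variance of the client losses. When $K\to\infty$ and $\log K=o(N)$, this objective is an exponentially tilted loss. The global loss is recovered in general only when $\log K\gg N$. With still larger caches, the aggregate becomes an asymptotically exact sample from the global Gibbs distribution, although no loss is ever evaluated. The threshold for this is $K=N^{(1+o(1))N}$ in general and $K=N^{(1/2+o(1))N}$ under quadratic growth, and both exponents are sharp. Finally, a rule based on logarithmic distances removes the bias for caches that grow arbitrarily slowly.

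## 1 Introduction

In Federated Learning (FL), a server builds a global model from models trained on separate clients, usually by averaging them (McMahan et al., 2017). With heterogeneous data, the average may fit none of the clients. FedCDA (Wang et al., 2024) addresses this by caching several past models per client and averaging a selection whose members lie close together.

Its analysis shows that a sufficiently small divergence lowers the global loss, under a local convexity condition. It does not say where in parameter space the smallest divergence is found. Cached models can agree only where every client has placed a model, so the point of agreement carries information about all the local losses. We ask: *which function of these losses does that point minimize, and how large must the cache be before this function is the global loss?*

Two effects compete. Typical distances to cached models are dominated by the clients with the highest loss, which favors a worst-client objective. Rare coincidences occur at a rate proportional to the product of the clients' densities, which favors the average loss. We determine the balance for all relative sizes of $N$ and $K$.

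Table 1: Behavior of the aggregate as $N,K\to\infty$.

| Cache size | The aggregate asymptotically |
|---|---|
| $\log K=o(N)$ | minimizes a tilted loss |
| $\log K\sim\gamma N$ | minimizes the objective (4) with $\delta=e^{-\gamma}$ |
| $\log K\gg N$ | minimizes the global loss |
| $\log K\ge(\frac12+\epsilon)N\log N$ | samples the global Gibbs law, under quadratic growth |
| $\log K\ge(1+\epsilon)N\log N$ | samples the global Gibbs law, for all Lipschitz losses |

Our contributions are:

- We identify the objective that minimum-divergence selection optimizes, with error $O(\log N/N)$ when the cache is at least exponential in $N$. No convexity of the losses is needed.
- We show that its bias in the global loss has order $\delta$ in general and $\delta^2$ under quadratic growth, with matching examples.
- We find the sharp exponents for convergence in total variation to the global Gibbs law.
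- We give a polynomial-time selection rule that is consistent whenever $N,K\to\infty$.

## 2 Related Works

**Objective Inconsistency.** Local updates can make FL converge to the minimizer of a surrogate objective (Wang et al., 2020; Charles & Konečný, 2021). The surrogate found here comes from selection at the server. At one extreme it is the tilted loss, which Li et al. (2021) studied as a deliberate design choice. The convergence theorem of Wang et al. (2024) concerns an idealized rule that uses local losses and gradients, so it does not describe the divergence criterion alone.

**Products of Densities.** Conditioning independent draws to agree yields the normalized product of their densities (Hill, 2011). Parallel MCMC targets this product through kernel weights or rejection (Neiswanger et al., 2014; Wang & Dunson, 2013), and Carlotti et al. (2026) use the conditional law of a consensus point given zero discrepancy. Bermudez et al. (2026) combine local Gibbs measures log-linearly in one-shot FL. These works are the source of the link between agreement and the product law. We study the single best of $K^N$ strongly dependent tuples as $N$ grows. Competition among these tuples creates the bias and the thresholds, which to our knowledge are new.

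**Geometric Extremes.** For fixed tuple size, the tightest tuples in a random sample obey Poisson limits (Silverman & Brown, 1978; Lao & Mayer, 2008). The fixed-$N$ case of Theorem 3 is what these results suggest. For growing $N$, we borrow the idea of balancing a Chernoff exponent against the number of available locations from the Erdős–Rényi law (Erdős & Rényi, 1970) and scan statistics (Penrose, 2002). Our logarithmic rule uses the nearest-neighbor idea behind the entropy estimator of Kozachenko & Leonenko (1987).

## 3 Setup

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. There are $N\ge2$ clients with losses $F_n:\Omega\to\mathbb R$, and the global loss is $F=\frac1N\sum_nF_n$.

**Assumption 1 (Lipschitz Losses).** *Each $F_n$ is $M$-Lipschitz, and its additive constant is chosen so that $p_n=e^{-F_n}$ is a probability density on $\Omega$.*

**Assumption 2 (Equilibrated Local Training).** *The cache $\mathcal W_n$ consists of $K\ge2$ draws from $p_n$. All $NK$ draws are independent.*

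The density $p_n$ is the stationary law of Langevin dynamics reflected in $\Omega$, with the inverse temperature absorbed into $F_n$. Assumption 2 thus idealizes long, noisy local training. We use the next assumption only where stated.

**Assumption 3 (Quadratic Growth).** *For some $w^*\in\Omega$ and a fixed $\mu>0$, we have $F(w)\ge F(w^*)+\mu\|w-w^*\|^2$ on $\Omega$.*

The *global Gibbs law* is $q\propto\prod_np_n=e^{-NF}$. The losses may vary with $N$ and $K$, while $d,\Omega,M,\mu$ stay fixed. Constants $c,C>0$ depend only on these fixed quantities and may change between lines. In particular, $|F_n|\le C$. We write $f\asymp g$ for $cg\le f\le Cg$.

## 4 Methodology

The minimum-divergence aggregate $\hat w$ is the mean of the almost surely unique tuple

$$\hat x=\arg\min_{x_1\in\mathcal W_1,\dots,x_N\in\mathcal W_N}\ \sum_{n=1}^N\|x_n-\bar x\|^2,\qquad \bar x=\frac1N\sum_nx_n. \tag{1}$$

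This is the divergence term of objective (5) of Wang et al. (2024). That objective also contains reported local losses, which we omit in order to isolate the effect of divergence.

Put $D_n(w)=\min_{x\in\mathcal W_n}\|x-w\|^2$ and $S(w)=\sum_nD_n(w)$. Exchanging minima shows that $\hat w$ minimizes $S$ and that $\hat x_n$ is a point of $\mathcal W_n$ nearest to $\hat w$. Moreover,

$$S(v)\le\sum_n\|\hat x_n-v\|^2=S(\hat w)+N\|v-\hat w\|^2\quad\text{for all }v. \tag{2}$$

A heuristic count gives the relevant scale. A ball of volume $\delta/K$ contains a model of every client with probability about $\delta^N$. There are about $K/\delta$ such balls, so the tightest agreement occurs at

$$\delta=K^{-1/(N-1)}\in(0,1).$$

Let $a=2/d$, let $V$ be a standard exponential variable, and set $g(\tau)=-\log\mathbb E\,e^{-(V/\tau)^a}$. For example, $g(\tau)=\log(1+1/\tau)$ when $d=2$. For $z\in\mathbb R^N$, define

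$$\Psi_\delta(z)=\sup_{\theta>0}\ \theta^a\Big[\frac1N\sum_ng(\theta e^{-z_n})+\log\delta\Big]. \tag{3}$$

With $\mathbf F(w)=(F_1(w),\dots,F_N(w))$, the *implicit objective* is

$$\Phi_\delta(w)=\frac1a\log\frac{\Psi_\delta(\mathbf F(w))}{\Psi_\delta(0)}. \tag{4}$$

We compare it with the variance of the losses and with the tilted loss:

$$\mathcal V(w)=\frac1N\sum_n\big(F_n(w)-F(w)\big)^2,\qquad T(w)=\frac d2\log\Big(\frac1N\sum_ne^{2F_n(w)/d}\Big).$$

**Proposition 1.** *Uniformly in $N$ and $\delta\in(0,1)$, we have $\Phi_\delta-F\asymp\delta\,\mathcal V$, and $\Phi_\delta-F$ is $C\delta$-Lipschitz. If $\delta\ge\frac12$, then $|\Phi_\delta-T|\le C\sqrt{\log(1/\delta)}$.*

The proof is in Appendix B.1.

### 4.1 Log-Divergence Algorithm

The tilt appears because $D_n(w)$ scales as $e^{2F_n(w)/d}$. Taking logarithms before summing undoes it. Algorithm 1 does this with at most $NK^2$ distance computations.

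**Algorithm 1** Log-divergence aggregation

1. Let $\mathcal H$ be the first $J=\min(N,K)$ cached models of client 1.
2. Choose $\tilde v\in\mathcal H$ minimizing $\sum_{n=2}^N\log D_n(v)$.
3. Select from each cache the model nearest to $\tilde v$, and return the average $\tilde w$ of these models.

## 5 Theoretical Analysis

Assumptions 1 and 2 hold throughout. We first identify the objective, then quantify its bias, and then determine the distribution of the aggregate.

**Theorem 1 (Implicit Objective).** *If $N,K\to\infty$ in any manner, then $\Phi_\delta(\hat w)-\min\Phi_\delta\to0$ in probability. If also $\log K=o(N)$, then $T(\hat w)-\min T\to0$ in probability. Moreover, whenever $\delta\le\delta_0<1$, with probability at least $1-C/N$,*

$$\Phi_\delta(\hat w)\le\min\Phi_\delta+C\,\frac{\log N}{N}, \tag{5}$$

*where $C$ may also depend on $\delta_0$.*

The proof is in Appendix B.2. The small error in (5) lets us detect the heterogeneity penalty even when $\delta$ tends to zero.

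**Theorem 2 (Bias of Selection).** *If $\delta\le\frac12$, then with probability at least $1-C/N$,*

$$F(\hat w)-\min F\le\begin{cases}C(\delta+\log N/N)&\text{in general},\\ C(\delta^2+\log N/N)&\text{under Assumption 3}.\end{cases}$$

*Conversely, let $N,K\to\infty$ with $N$ a multiple of $6$.*

1. *If $N\delta/\log N\to\infty$, there are losses for which $F(\hat w)-\min F\ge c\delta$ with probability tending to one.*
2. *If $N\delta^2/\log N\to\infty$, there are strongly convex quadratic losses for which $F(\hat w)-\min F\ge c\delta^2$ with probability tending to one.*

*In both examples, $d_{\rm TV}(\mathrm{Law}(\hat w),q)\to1$.*

The proof is in Appendix B.3. Thus consistency for all losses requires $\log K/N\to\infty$, and this condition suffices.

**Theorem 3 (Exact Sampling).** *We have $d_{\rm TV}(\mathrm{Law}(\hat w),q)\to0$ along any sequence on which either*

1. *$N\delta\log^dN\to0$, which includes fixed $N$ with $K\to\infty$; or*
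2. *Assumption 3 holds and $\sqrt N\,\delta\log^dN\to0$.*

As $N\to\infty$, the conditions hold for $K\ge N^{(1+\epsilon)N}$ and $K\ge N^{(1/2+\epsilon)N}$, respectively. By Theorem 2, the distance can tend to one for $K\le N^{(1-\epsilon)N}$ and $K\le N^{(1/2-\epsilon)N}$, respectively. Both exponents are therefore sharp, and neither depends on $d$.

**Ideas of Proof:** We condition on the residuals $\hat x_n-\hat w$. The density of $\hat w$ is then a product of client densities times the probability that no competing tuple is better. Distant competitors contribute a factor that is nearly independent of the location. The factor from nearby competitors has a logarithm with Lipschitz constant about $N\delta$. Details are in Appendix B.4.

**Theorem 4 (Consistency of Log-Divergence).** *The output of Algorithm 1 satisfies*

$$\mathbb EF(\tilde w)-\min F\le C\Big[\Big(\frac{\log J}{J}\Big)^{1/d}+\sqrt{\frac{\log N}{N}}\Big],\qquad J=\min(N,K).$$

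The proof is in Appendix B.5. The caches therefore locate a minimizer of $F$ long before rule (1) does.

## 6 Evaluation

We evaluate the theory analytically on the two examples that prove the lower bounds. In each, a reflection of $\Omega$ exchanges the two client types, so both types have the same normalizing constant $b$.

**Nearly Flat Losses.** On $\Omega=[-1,1]^d$, let $F_n(w)=\pm w_1-\kappa\delta w_1^2+b$, with each sign used by half of the clients and $\kappa\in(0,1]$ a small constant. The global loss is smallest at $|w_1|=1$. However, $\mathcal V(w)=w_1^2$, and selection prefers $w_1=0$, where the global loss is *largest*.

**Quadratic Losses.** On $\Omega=[-2,3]^d$, let two thirds of the clients have $F_n(w)=\|w+e_1\|^2+b$ and the rest have $F_n(w)=\|w-2e_1\|^2+b$. Then $F(w)=\|w\|^2+2+b$ is minimized at $0$. When $K\to\infty$ and $\log K=o(N)$, Theorem 1 gives $\hat w\to te_1$, where

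$$\frac d2\log\frac{2(1+t)}{2-t}=3-6t.$$

For $d=2$, this gives $t\approx0.41$. Selection pulls the model toward the minority, whereas the output of Algorithm 1 converges to $0$.

## 7 Conclusion

Minimum-divergence aggregation optimizes the global loss plus a heterogeneity penalty of strength $K^{-1/(N-1)}$. As the cache grows, it passes from tilted loss minimization to global loss minimization and then to exact Gibbs sampling.

The results concern exact minimization of (1), independent local models, and fixed dimension, and the constants depend on $d$. They do not predict the accuracy of a deep network trained with $K=3$ and batchwise selection. Local training that retains its dependence on the broadcast model remains open.

## A Preliminaries

Let $\omega$ be the volume of the unit ball, and put

$$\ell=(\omega K)^{-1/d},\qquad r=\delta^{1/d}\ell,\qquad\text{so that }\ \omega r^d=\delta/K=\delta^N.$$

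Besides the inequalities of Hoeffding and Bernstein, we use four standard facts. The two on Poisson processes are in Last & Penrose (2017).

- **Convexity.** For $w\in\Omega$ and $t\le\operatorname{diam}\Omega$, the set $B(w,t)\cap\Omega$ contains a ball of radius $ct$. The points of $\Omega$ within $t$ of its boundary have volume at most $Ct$.
- **Mecke formula.** For independent Poisson processes $\mathcal W_n$ with intensities $Kp_n$ and any measurable $f\ge0$,
$$\mathbb E\sum_{x\in\prod_n\mathcal W_n}f(x,\mathcal W)=\int\mathbb Ef(x,\mathcal W^x)\prod_nKp_n(x_n)\,dx,$$
where $\mathcal W^x$ adds $x_n$ to $\mathcal W_n$ for every $n$.
- **Harris inequality.** If events $E,E'$ of these processes are decreasing, meaning preserved by deleting points, then $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$.
- **Berry–Esseen.** For $N$ independent variables with variances at least $c$ and third absolute moments at most $C$, the distribution function of the standardized sum is within $C'/\sqrt N$ of the standard normal one.

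**Lemma 1 (Poisson Caches).** *The caches can be coupled with independent Poisson processes of intensities $Kp_n$ so that both have the same optimal tuple with probability at least $1-N/\sqrt K$.*

*Proof.* Give each client an infinite i.i.d. sequence and an independent count $K_n\sim\mathrm{Poisson}(K)$. Solve (1) using the first $\max(K,K_n)$ draws of client $n$. Given the counts, the index selected for that client is uniform by exchangeability. It exceeds $\min(K,K_n)$ with probability at most $|K_n-K|/K$. If this happens for no client, the tuple is optimal in both models. Now use $\mathbb E|K_n-K|\le\sqrt K$. ∎

For the original caches, put $\rho_n(v)=\sqrt{D_n(v)}$, $\sigma_n=\sup_{v\in\Omega}\rho_n(v)$, and $U_n(v)=K\int_{B(v,\rho_n(v))\cap\Omega}p_n$.

**Lemma 2 (Nearest Models).**

1. *For fixed $v$, $U_n(v)$ is distributed as $K$ times the minimum of $K$ independent uniform variables on $[0,1]$. Hence $\mathbb P(U_n\le t)\le t$, $\mathbb P(U_n\ge t)\le e^{-t}$, and $U_n$ converges in law to $V$ as $K\to\infty$.*
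2. *For all $v\in\Omega$,*
$$-M\rho_n(v)\le\frac1a\log\frac{D_n(v)}{\ell^2}-F_n(v)-\log U_n(v)\le M\rho_n(v)+C\,\mathbf 1\{\rho_n(v)>\operatorname{dist}(v,\partial\Omega)\}.$$
3. *For $2\le J\le K$, the first $J$ draws of a client are $\epsilon_J$-dense in $\Omega$ with probability at least $1-1/J$, where $\epsilon_J=C(\log J/J)^{1/d}$. Hence $\mathbb E\sigma_n\le C\epsilon_J$.*

*Proof.* Part 1 is the probability integral transform. For part 2, the $p_n$-mass of $B(v,\rho)$ is at most $\omega\rho^dp_n(v)e^{M\rho}$. It is at least $\omega\rho^dp_n(v)e^{-M\rho}$ if the ball lies in $\Omega$, and at least $c\rho^d$ whenever $\rho\le\operatorname{diam}\Omega$. For part 3, take an $\epsilon/2$-net of size $C\epsilon^{-d}$. Each of its balls is missed with probability at most $e^{-cJ\epsilon^d}$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $\nu_\tau$ be the law on $(0,\infty)$ with density proportional to $e^{-v^a-\tau v}$. Put

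$$m(\tau)=\mathbb E_{\nu_\tau}v^a,\qquad I(\tau)=g(\tau)-m(\tau),\qquad k(x)=g(e^x).$$

A change of variables gives

$$e^{-g(\tau)}=\tau\int_0^\infty e^{-v^a-\tau v}\,dv. \tag{6}$$

Under $\nu_\tau$, integration by parts gives $\mathbb E[(vf)']=\mathbb E[f\cdot(av^a+\tau v)]$. Taking $f=1$ and $f=v^a$ yields

$$am+\tau\mathbb Ev=1,\qquad am=a\operatorname{Var}(v^a)+\tau\operatorname{Cov}(v,v^a).$$

Consequently, at $x=\log\tau$,

$$k'=-1+\tau\mathbb Ev=-am,\qquad k''=a\tau\operatorname{Cov}(v,v^a)>0,\qquad \frac{dI}{dx}=-a\operatorname{Var}(v^a)<0.$$

As $\tau\to0$, the law $\nu_\tau$ converges to $\nu_0$ with all moments, and $I=\log(1/\tau)+O(1)$. As $\tau\to\infty$, the variable $\tau v$ converges to $V$ with all moments, and $I\to0$. By continuity, with $\tau_-=\min(\tau,1)$,

$$e^{-I(\tau)}\asymp\tau_-,\qquad\tau^am(\tau)\asymp\tau_-^a,\qquad\tau^ak''(\log\tau)\asymp\tau_-^{1+a}. \tag{7}$$

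**The maximizer.** Let $\|z\|_\infty\le C$ and $\tau_n=\theta e^{-z_n}$, and let $L_\theta(z)$ be the expression maximized in (3). Its derivative in $\log\theta$ is $a\theta^a[\frac1N\sum_nI(\tau_n)+\log\delta]$. The maximizer is therefore the unique solution of $\frac1N\sum_nI(\tau_n)=\log(1/\delta)$. Since $\tau_n\asymp\theta$, (7) shows that it satisfies

$$\min(\theta,1)\asymp\delta,\qquad\Psi_\delta(z)=\frac{\theta^a}N\sum_nm(\tau_n)\asymp\delta^a. \tag{8}$$

If $\delta\le\delta_0<1$, then $I(\min_n\tau_n)\ge\log(1/\delta_0)$ bounds $\theta$ from above. In that case $\theta\asymp\delta$, with constants depending on $\delta_0$.

**The penalty.** Rescaling $\theta$ gives $\Psi_\delta(z+t\mathbf 1)=e^{at}\Psi_\delta(z)$. Hence

$$\Phi_\delta=F+H(\mathbf F-F\mathbf 1),\qquad H(z)=\frac1a\log\frac{\Psi_\delta(z)}{\Psi_\delta(0)}.$$

Suppose $\sum_nz_n=0$ and $\min(\theta,1)\asymp\delta$. The map $s\mapsto L_\theta(sz)$ has zero derivative at $0$. By (7), its second derivative on $[0,1]$ is $\asymp\delta^{1+a}\|z\|^2/N$.

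For $0\le s'\le s\le1$, let $\theta$ and $\theta'$ be the maximizers at $sz$ and $s'z$. Then

$$L_{\theta'}(sz)-L_{\theta'}(s'z)\le\Psi_\delta(sz)-\Psi_\delta(s'z)\le L_\theta(sz)-L_\theta(s'z).$$

Since $\Psi_\delta\asymp\delta^a$, we obtain

$$H(sz)-H(s'z)\asymp\delta\,(s^2-s'^2)\,\|z\|^2/N. \tag{9}$$

The case $s=1$, $s'=0$ proves $\Phi_\delta-F\asymp\delta\mathcal V$.

Now let $z,z'$ be bounded with zero sum. The derivative of $L_\theta$ along the segment from $z'$ to $z$ is $-\frac{\theta^a}N\sum_nk'(\cdot)(z_n-z'_n)$. If $\theta\le1$, the zero sums allow us to replace $k'$ by $k'+1=O(\theta)$. If $\theta>1$, then $\delta\asymp1$ and $\theta^a|k'|\le C$. In both cases the derivative is $O(\delta^{1+a}\|z-z'\|_\infty)$. The same comparison of maximizers gives $|H(z)-H(z')|\le C\delta\|z-z'\|_\infty$, which proves the Lipschitz claim.

**The tilted limit.** Put $\lambda=\theta^{-a}$ and $Y_n=e^{az_n}V^a$, so that $g(\tau_n)=-\log\mathbb Ee^{-\lambda Y_n}$. Then

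$$\lambda\mathbb EY_n-\tfrac12\lambda^2\mathbb EY_n^2\le g(\tau_n)\le\lambda\mathbb EY_n.$$

Using the upper bound for all $\lambda$ and the lower bound at $\lambda=\sqrt{\log(1/\delta)}$ gives

$$\Psi_\delta(z)=\frac{\Gamma(1+a)}N\sum_ne^{az_n}+O\big(\sqrt{\log(1/\delta)}\big).$$

For $\delta\ge\frac12$ we have $\Psi_\delta\asymp1$, so taking logarithms completes the proof. ∎

### B.2 Proof of Theorem 1

We first treat $\delta\le\delta_0$, allowing constants to depend on $\delta_0$.

**Lemma 3.** *For Poisson caches and $\delta\le\delta_0$, with probability at least $1-C/N$, inequality (5) holds and $\max_n\|\hat x_n-\hat w\|\le Cr\sqrt{\log N}$.*

*Proof.* We may assume $N$ is large. Note that $r$ is exponentially small in $N$. Put $s(w)=N\ell^2\Psi_\delta(\mathbf F(w))\asymp Nr^2$, and let $w^\circ$ minimize $s$, or equivalently $\Phi_\delta$.

**Step 1: Homogeneous caches.** Consider Poisson processes on $\mathbb R^d$ with constant intensities $Ke^{-z_n}$, where $z$ is bounded. Let $\theta\asymp\delta$ be the maximizer in (3), so that $\theta^a\ell^2\asymp r^2$. At a fixed location,

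$$Z_n:=\frac{D_n}{\theta^a\ell^2}=(V_n/\tau_n)^a$$

with independent standard exponentials $V_n$. By (3) and (8),

$$\Lambda:=N\Psi_\delta(z)/\theta^a=\sum_nm(\tau_n)=\sum_ng(\tau_n)+N\log\delta.$$

We have $\mathbb Ee^{-Z_n}=e^{-g(\tau_n)}$, and (6) gives $\mathbb Ee^{-Z_n/2}=e^{-g(2^{d/2}\tau_n)}\le2^{d/2}e^{-g(\tau_n)}$. By Markov's inequality, for all $t\in\mathbb R$ and all $j$,

$$\mathbb P\Big(\sum_nZ_n\le\Lambda+t\Big)\le\mathbb P\Big(\sum_nZ_n-\frac{Z_j}2\le\Lambda+t\Big)\le2^{d/2}\delta^Ne^t. \tag{10}$$

For a converse, define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\exp\sum_n(g(\tau_n)-Z_n)$. Under $\mathbb Q$, the $Z_n$ are independent and distributed as $v^a$ with $v\sim\nu_{\tau_n}$, so their sum has mean $\Lambda$. Since $\tau_n\le C$, their variances are bounded below and their third moments are bounded above. For a large constant $C_0$, Berry–Esseen gives

$$\mathbb Q\Big(\Lambda-C_0\le\sum_nZ_n\le\Lambda\Big)\ge N^{-1/2}.$$

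Also $\mathbb E_{\mathbb Q}e^{Z_n/2}\le2^{d/2}$, so $\mathbb Q(\max_nZ_n>4\log N)\le C/N$. When $\sum_nZ_n\ge\Lambda-C_0$, we have $d\mathbb P/d\mathbb Q\ge e^{-C_0}\delta^N$. Thus

$$\mathbb P\Big(\sum_nZ_n\le\Lambda,\ \max_nZ_n\le4\log N\Big)\ge c\,\delta^NN^{-1/2}. \tag{11}$$

**Step 2: A good location exists.** Choose a ball $B_0\subset\Omega\cap B(w^\circ,1/N)$ of radius $c/N$. On $B_0$, thin the caches to homogeneous ones with $z=\mathbf F(w^\circ)+(M/N)\mathbf 1$.

Step 1 did not use the relation between $\delta$ and $K$. We may therefore apply (11) with $\delta'=\delta N^{(2d+1)/N}$, which satisfies $\delta'\asymp\delta$ and $\delta'\le(1+\delta_0)/2$. The event in (11) depends only on a ball of radius $Cr\sqrt{\log N}$. At least $cN^{-2d}\delta^{-N}$ disjoint such balls fit in $B_0$. Their events are independent, and each has probability at least $c\delta^NN^{2d+1/2}$. Hence one occurs with probability at least $1-e^{-c\sqrt N}$, and then $\min S\le N\ell^2\Psi_{\delta'}(z)$.

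Evaluating (3) at the maximizer for $\delta'$ gives $\Psi_{\delta'}(z)\le\Psi_\delta(z)+C\delta^a\log N/N$. Also $\Psi_\delta(z)=e^{aM/N}\Psi_\delta(\mathbf F(w^\circ))$. Therefore

$$S(\hat w)\le s(w^\circ)+C_1r^2\log N, \tag{12}$$

where we take $C_1\ge1$.

**Step 3: No location is much better.** Take an $r/N$-net of $\Omega$ with at most $CN^d\delta^{-N}$ points. At a net point $v$, consider the following $N+1$ events:

- $S(v)\le s(v)-C_2r^2\log N$;
- for each $j$, both $S(v)\le s(v)+2C_1r^2\log N$ and $D_j(v)\ge C_2r^2\log N$.

Each event implies $S(v)\le N^{-2}$, so all nearest models lie in $B(v,1/N)$. On this ball the caches can be coupled as subsets of homogeneous ones with $z=\mathbf F(v)-(M/N)\mathbf 1$. For this $z$, we have $\theta^a\ell^2\Lambda=e^{-aM/N}s(v)\ge s(v)-Cr^2$.

Both $\sum_nD_n$ and $\sum_nD_n-D_j/2$ can only decrease when points are added. So for large $C_2$, (10) bounds the probability of each event by $C\delta^NN^{-d-2}$. With probability at least $1-C/N$, none of them occurs at any net point.

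**Step 4: Conclusion.** Let $v$ be the net point nearest to $\hat w$. By (2) and (12),

$$S(v)\le s(w^\circ)+2C_1r^2\log N\le s(v)+2C_1r^2\log N.$$

Step 3 now gives $s(v)\le s(w^\circ)+Cr^2\log N$ and $\max_jD_j(v)\le Cr^2\log N$. Since $s\asymp Nr^2$, the first bound yields $\Phi_\delta(v)\le\min\Phi_\delta+C\log N/N$. Both conclusions pass to $\hat w$ because $\Phi_\delta$ and $\sqrt{D_j}$ are Lipschitz. ∎

Since $N/\sqrt K\le C/N$ when $\delta\le\delta_0$, Lemmas 1 and 3 prove (5).

**Subexponential caches.** Now let $K\to\infty$ with $\log K=o(N)$, and use the original caches. Fix a small $\epsilon>0$ and choose $h$ with $\mathbb E\min(V^a,h)\ge\Gamma(1+a)-\epsilon$. Lemma 2 gives

$$D_n(v)/\ell^2\ge e^{aF_n(v)}\min(U_n(v)^a,h)-Ch\sigma_n,$$

and $\frac1N\sum_n\sigma_n\to0$ in probability. An $\epsilon\ell$-net of $\Omega$ has $e^{o(N)}$ points. Hoeffding's inequality and a union bound show that, uniformly over this net,

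$$\frac{S(v)}{N\ell^2}\ge\Gamma(1+a)e^{aT(v)}-C\epsilon-o_{\mathbb P}(1).$$

By (2) and the $M$-Lipschitz continuity of $T$, the same bound holds at $\hat w$.

Next choose a deterministic $v_0$ within $C\epsilon$ of a minimizer of $T$ and at distance at least $\epsilon$ from $\partial\Omega$. Lemma 2 gives

$$D_n(v_0)/\ell^2\le U_n(v_0)^a\big(e^{aF_n(v_0)+aM\epsilon}+C\,\mathbf 1\{\sigma_n>\epsilon\}\big).$$

The variables $U_n(v_0)$ have bounded moments, and $\mathbb P(\sigma_n>\epsilon)\to0$ uniformly in $n$. Chebyshev's inequality yields

$$\frac{S(v_0)}{N\ell^2}\le\Gamma(1+a)e^{a\min T}+C\epsilon+o_{\mathbb P}(1).$$

Since $S(\hat w)\le S(v_0)$ and $\epsilon$ is arbitrary, $T(\hat w)-\min T\to0$ in probability. Here $\delta\to1$, so Proposition 1 gives the same conclusion for $\Phi_\delta$.

Finally, every sequence with $N,K\to\infty$ has a subsequence on which either $\delta\to1$ or $\delta\le\delta_0<1$. This proves the theorem. ∎

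### B.3 Proof of Theorem 2

The general upper bound follows from (5) and $0\le\Phi_\delta-F\le C\delta$. Under Assumption 3, put $\Delta=F(\hat w)-F(w^*)$. Comparing with $w^*$ in (5) and using Proposition 1 gives

$$\Delta\le C\delta\|\hat w-w^*\|+C\frac{\log N}N\le C\delta\sqrt{\Delta/\mu}+C\frac{\log N}N.$$

Hence $\Delta\le C(\delta^2+\log N/N)$.

For the lower bounds, Theorem 1 shows that $\Phi_\delta(\hat w)-\min\Phi_\delta$ is $o_{\mathbb P}(\delta)$ in part 1 and $o_{\mathbb P}(\delta^2)$ in part 2. Here we use (5) when $\delta\le\frac12$ and convergence in probability otherwise.

*Part 1.* Take the nearly flat losses of Section 6, for which $M=3$ regardless of $\kappa$. For small $\kappa$, Proposition 1 gives $\Phi_\delta(w)-\Phi_\delta(0)\ge c\delta w_1^2$. Thus $\hat w_1\to0$ in probability, and

$$F(\hat w)-\min F=\kappa\delta(1-\hat w_1^2)=\kappa\delta(1-o_{\mathbb P}(1)).$$

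In contrast, $q\propto e^{N\kappa\delta w_1^2}$ gives vanishing mass to $\{|w_1|\le\frac12\}$. The total variation distance therefore tends to one.

*Part 2.* Take the quadratic losses of Section 6. Then $\mathbf F(w)-F(w)\mathbf 1=(1-2w_1)\zeta$, where $\zeta_n=-1$ for the majority and $\zeta_n=2$ for the minority. By (9), for $0\le t\le\frac12$,

$$\Phi_\delta(te_1)-\Phi_\delta(0)\le t^2-c\delta t.$$

Hence $\min\Phi_\delta\le\Phi_\delta(0)-c\delta^2$. Proposition 1 also gives $\Phi_\delta(w)\ge\Phi_\delta(0)-C\delta\|w\|$. It follows that $\|\hat w\|\ge c\delta$ with probability tending to one, and $F(\hat w)-\min F=\|\hat w\|^2$. Since $N\delta^2\to\infty$, the law $q\propto e^{-N\|w\|^2}$ gives vanishing mass to $\{\|w\|\ge c\delta\}$. ∎

### B.4 Proof of Theorem 3

Both hypotheses imply $\delta\to0$, and hence $N/\sqrt K=N\delta^{(N-1)/2}\to0$. By Lemma 1 we may use Poisson caches. Passing to subsequences, we assume that $N$ is constant or tends to infinity.

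**Step 1: The optimal tuple is tight.** Call a tuple *$R$-tight* if $\max_n\|x_n-\bar x\|\le R$, and put $\eta=KR^d$. We choose $R$ so that $\eta\to0$ and $\hat x$ is $R$-tight with probability tending to one.

If $N\to\infty$, Lemma 3 allows $R=Cr\sqrt{\log N}$, for which $\eta=C\delta\log^{d/2}N$.

If $N$ is constant, take $R=tr$ with $t\to\infty$ so slowly that $\eta=t^d\delta/\omega\to0$. Pack $\Omega$ with at least $c\rho^{-d}$ disjoint balls of radius $\rho=R/\sqrt N$. Independently, each contains a point of every client with probability at least $(cK\rho^d)^N$. The expected number of such balls is at least a constant times $t^{d(N-1)}\to\infty$. Hence $\min S\le N\rho^2=R^2$ with probability tending to one, which implies tightness.

It now suffices to study the cheapest $R$-tight tuple. For large indices $R\le K^{-1/d}=\delta^{(N-1)/d}$, so

$$C^NR\to0\quad\text{for every constant }C. \tag{13}$$

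**Step 2: Factoring its density.** Write a tight tuple as $x_n=w+u_n$ with $\sum_nu_n=0$. This change of variables has constant Jacobian. By the Mecke formula, the cheapest tight tuple has density proportional to

$$G(w,u)\prod_np_n(w+u_n),$$

where $p_n=0$ outside $\Omega$. Here $G(w,u)$ is the probability that, after adding each $x_n$ to its Poisson cache, no tight tuple has cost below $\sum_n\|u_n\|^2$. Call such a cheaper tight tuple a *competitor*, and define four decreasing events:

- $E_1$: no competitor uses an added point.
- $E_2$: no competitor consists entirely of Poisson points.
- $E_3$: no competitor consists entirely of Poisson points outside $B(w,3R)$.
- $E_4$: some client has no Poisson point in $B(w,5R)$.

A tight tuple has diameter at most $2R$. Hence $E_1$ depends only on the points in $B(w,3R)$ and is independent of $E_3$. For the same reason, $E_3\cap E_4\subset E_2\subset E_3$. Since $G=\mathbb P(E_1\cap E_2)$, two applications of the Harris inequality give

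$$\mathbb P(E_1)\mathbb P(E_2)\le G\le\mathbb P(E_1)\mathbb P(E_3)\le\frac{\mathbb P(E_1)\mathbb P(E_2)}{\mathbb P(E_4)}.$$

We have $\mathbb P(E_4)\ge1-(C\eta)^N\to1$. The quantity $G_0(u)=\mathbb P(E_2)$ is positive and does not depend on $w$. Writing $A(w,u)=\mathbb P(E_1)$, we obtain, uniformly in $w$ and $u$,

$$G(w,u)=(1+o(1))\,G_0(u)\,A(w,u). \tag{14}$$

**Step 3: The local factor varies slowly.** The event $E_1$ holds if $B(w,3R)$ has no Poisson points, so $e^{-CN\eta}\le A\le1$.

Let $\Omega^\circ=\{w:B(w,3R)\subset\Omega\}$, take $w,w'\in\Omega^\circ$, and translate both local configurations to the origin. The intensities from $w'$ are at most $e^{M\|w-w'\|}$ times those from $w$. The configuration from $w'$ can therefore be coupled as a subset of the configuration from $w$ together with an independent Poisson process of total mass at most $CN\eta\|w-w'\|$. If this extra process is empty, then $E_1$ at $w$ implies $E_1$ at $w'$. Thus $A(w',u)\ge A(w,u)e^{-CN\eta\|w-w'\|}$, and by symmetry,

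$$|\log A(w,u)-\log A(w',u)|\le CN\eta\|w-w'\|. \tag{15}$$

**Step 4: Comparison with $q$.** Fix $w_0\in\Omega^\circ$. Given $u$, the density of $w\in\Omega$ is proportional to $q(w)\varphi_u(w)$, where

$$\varphi_u(w)=\frac{G(w,u)}{G_0(u)A(w_0,u)}\prod_n\frac{p_n(w+u_n)}{p_n(w)}.$$

On $\Omega^\circ$, the product lies between $e^{-MNR}$ and $e^{MNR}$. By (13)–(15),

$$|\log\varphi_u(w)|\le CN\eta\|w-w_0\|+o(1)\qquad\text{on }\Omega^\circ.$$

On $\Omega\setminus\Omega^\circ$, both $q$ and $\varphi_u$ are at most $C^N$. This set has volume at most $CR$, so its contribution is negligible by (13). Hence $\sup_u\mathbb E_q|\varphi_u-1|\to0$ provided that

$$\mathbb E_q\,e^{CN\eta\|w-w_0\|}\to1. \tag{16}$$

The conditional laws of $w$ then converge to $q$ in total variation, uniformly in $u$. Averaging over $u$ proves the theorem.

It remains to verify (16). If $N$ is constant or hypothesis 1 holds, then $N\eta\to0$ and (16) is immediate.

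Under hypothesis 2 with $N\to\infty$, choose $w_0$ within $CR$ of $w^*$. By (13), we may replace $w_0$ by $w^*$ in (16). Lipschitz continuity gives $\int_\Omega e^{-N(F-F(w^*))}\ge cN^{-d}$, so

$$q(w)\le CN^de^{-N\mu\|w-w^*\|^2}.$$

Let $\rho_0=C_3\sqrt{\log N/N}$. Then $N\eta\rho_0\le C\sqrt N\delta\log^{(d+1)/2}N\to0$, so the integrand in (16) tends to one uniformly on $B(w^*,\rho_0)$. Outside this ball, $CN\eta\|w-w^*\|\le N\mu\|w-w^*\|^2/2$ for large $N$. The contribution from there is at most $CN^de^{-N\mu\rho_0^2/2}$, which vanishes for large $C_3$. ∎

### B.5 Proof of Theorem 4

We may assume $J$ is large, since $F$ is bounded. Let

$$\xi(v)=\frac1{N-1}\sum_{n\ge2}\big(\log U_n(v)-\mathbb E\log U_n(v)\big).$$

By Lemma 2, the subtracted mean depends on neither $n$ nor $v$, and the summands have uniformly exponential tails. The set $\mathcal H$ has at most $N$ points and is independent of the other caches. Bernstein's inequality and a union bound give

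$$\mathbb E\max_{v\in\mathcal H}|\xi(v)|\le C\sqrt{\log N/N}.$$

With probability at least $1-1/J$, the set $\mathcal H$ is $\epsilon_J$-dense. By convexity of $\Omega$, it then contains a point $v_0$ within $C\epsilon_J$ of a minimizer of $F$ and at distance at least $\epsilon_J$ from $\partial\Omega$. The score of $\tilde v$ is at most that of $v_0$. Applying the lower bound in part 2 of Lemma 2 at $\tilde v$ and the upper bound at $v_0$ gives

$$F(\tilde v)-F(v_0)\le2\max_{v\in\mathcal H}|\xi(v)|+\frac CN\sum_{n\ge2}\big(\sigma_n+\mathbf 1\{\sigma_n>\epsilon_J\}\big)+\frac CN.$$

The last term accounts for omitting client 1. Finally, $\|\tilde w-\tilde v\|\le\frac1N\sum_n\sigma_n$. Taking expectations, and using part 3 of Lemma 2 together with $1/J\le C\epsilon_J$, proves the bound. ∎
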